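# FOLD: Foldover Over Laws with Dependence, and the Query Cost of Balance under Feature Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced designs remove low-order nuisance from interaction estimates, but they rely on the symmetries of the uniform cube, which feature constraints destroy. We determine the worst-case query cost of balance without these symmetries, up to one logarithm. Suppose that the probe distribution on $\{-1,+1\}^d$ is subgaussian with constant $\alpha$ and otherwise arbitrary. We construct FOLD, a nonadaptive, equal-weight design in which every query has exactly this distribution. With $\widetilde O(\alpha^2d^{t-1})$ queries, it reduces the variance contributed by nuisance of order at most $t$ by any prescribed factor, while keeping nearly the Monte Carlo variance for all other components. For main effects, the budget is independent of the dimension. A matching lower bound holds against all adaptive, weighted, and nonlinear procedures. The exponent under constraints is therefore $t-1$, compared with $\lfloor t/2\rfloor$ for orthogonal arrays on the uniform cube and $t$ for regression.

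## 1 Introduction

An interaction estimate averages model responses against a contrast. Large effects of other features can dominate its error unless the queries are arranged so that these effects cancel. CUBE (Kim et al., 2025) obtains cancellation on the uniform two-state probe space from orthogonal character columns and global reversal. Its authors note that uniform probes can be unrealistic, and they ask for balanced constructions with arbitrary budgets and probe distributions that respect feature constraints.

Constraints remove both ingredients. The reversal of a feasible configuration can be infeasible, and the feasible set need not contain a regular fraction. One can still fit the nuisance and subtract it, but nuisance of order $t$ has about $d^t$ coefficients. On the uniform cube, an orthogonal array cancels the same nuisance with $O(d^{\lfloor t/2\rfloor})$ rows. We ask how much of this advantage of design over fitting survives without symmetry.

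For concentrated distributions, a factor of $d$ always survives, and in the worst case no more does. Our construction, FOLD, draws several groups of independent feasible probes. It couples the total imbalance of each group to a Gaussian vector, and it chooses these Gaussian vectors to sum to zero. Reversal thus acts on imbalances and never on configurations.

Our contributions are:

- **A balanced design for dependent probes.** FOLD is unbiased and accepts any integer budget. The budget needed to suppress a nuisance space is controlled by its subgaussian constant, whatever its dimension (Theorem 4.1).
- **An upper bound at every order.** Nuisance of order $t$ can be suppressed with $O(\alpha^2d^{t-1}\log(2\alpha^2d^{t-1}))$ queries. No independence, symmetry, or mixing condition is needed (Theorem 4.3).
- **A matching lower bound.** For some feasible sets, no procedure achieves even a fixed improvement over Monte Carlo, at bounded cost on the other components, with $o(\alpha^2d^{t-1})$ queries (Theorem 4.5).

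## 2 Related Work

### 2.1 Balanced Designs on Product Spaces

Binary orthogonal arrays of strength $t$ need order $d^{\lfloor t/2\rfloor}$ rows, and dual BCH codes attain this order (Rao, 1947; Alon et al., 1986). Kim et al. (2025) compute the exact risk of a randomized array of strength three. Uribarri and Matakos (2026) study exact Shapley and Banzhaf computation at bounded interaction order. The exponent $t-1$ is familiar from Gilbert–Varshamov constructions for product measures, which Dillon (2025) uses for Gaussian and spherical designs. These constructions assume that every configuration may be queried.

### 2.2 Variance Reduction without Product Structure

Latin hypercube sampling asymptotically removes the additive component of a function of independent inputs (Stein, 1987). With $r$ points it inflates no variance by more than $r/(r-1)$ (Owen, 1997). Its rank-based extension to dependent inputs is in general only asymptotically unbiased (Stein, 1987; Packham and Schmidt, 2010).

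For general distributions, fitted control variates (Portier and Segers, 2019) and the cube method (Deville and Tillé, 2004) have guarantees once the budget exceeds the number of balancing functions. Vector balancing (Harshaw et al., 2024) depends on the squared norm of the feature vector. For the monomials of order at most $t$, both quantities have order $d^t$. We know of no earlier general guarantee below this scale for dependent probes.

### 2.3 Gaussian Comparison and Coupling

For isotropic vectors in $\mathbb R^k$, moment-based Wasserstein central limit theorems become informative when the sample size exceeds $k$ (Zhai, 2018; Eldan et al., 2020; Bonis, 2020; Fang et al., 2026). Courtade et al. (2019) remove this restriction under a Poincaré inequality, which discrete laws do not satisfy. Ruan (2026) controls all coordinates with one coupling by a separation argument.

Our coupling rests on the subgaussian comparison theorem of van Handel (2025), which builds on work of Talagrand and Liu. It also uses the log-concave martingale coupling of Hua, Song, and Tudose (2026) and Song's Brownian completion argument, reproduced there. Replacing summands under growing Gaussian noise follows Zhai (2018). Comparing quadratic transport with smooth test functions goes back to Rio (2009).

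## 3 Method

### 3.1 Explanation Target

Let $\mu$ be a known distribution on $\{-1,+1\}^d$, whose support is the feasible set, and let $Z\sim\mu$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\mu)$ norm. For a response $h$ and a contrast $w$ with values in $[-1,1]$, the target is
$$\theta_w=\mathbb E[w(Z)h(Z)].$$
For uniform $\mu$ and $w=\phi_S=\prod_{i\in S}z_i$, this is the Banzhaf coefficient estimated by CUBE. Under dependence, taking $w$ proportional to $z_iz_j/\Pr(Z_i=z_i,Z_j=z_j)$ gives a multiple of the difference-in-differences of conditional means.

A centered vector $X$ is *$K$-subgaussian* if $\mathbb E e^{\langle v,X\rangle}\le e^{K^2|v|^2/2}$ for all $v$. We use the standard equivalence, up to universal constants, with tail bounds and $\psi_2$ norms. For $\alpha\ge1$, call $\mu$ *$\alpha$-concentrated* if $\bar Z=Z-\mathbb EZ$ is $\alpha$-subgaussian. Every $\mu$ is $\sqrt d$-concentrated.

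A *nuisance of order $t$* and its *energy* are
$$g=\sum_{|R|\le t}c_R\bar\phi_R,\qquad \bar\phi_R(z)=\prod_{i\in R}(z_i-\mathbb EZ_i),\qquad \mathcal E(g)=\max\{\|g\|^2,|c|^2\}.$$
For uniform $\mu$, the two terms in the maximum coincide.

**Definition 3.1.** Fix $0<\gamma<1<\Lambda$. A procedure that makes at most $B$ feasible queries *suppresses order $t$* for $w$ if
$$\mathbb E(\widehat\theta_w-\theta_w)^2\le\frac{\gamma\,\mathcal E(g)+\Lambda\,\|h-g\|^2}{B}\tag{3.1}$$
for every response $h$ and every nuisance $g$ of order $t$.

Independent sampling has error $\operatorname{Var}(wh)/B$. Thus (3.1) asks for a gain on the low-order part and a bounded loss on the remainder.

### 3.2 Randomized Folded Queries

Let $V$ be a space of centered functions, and let $X(z)\in\mathbb R^k$ list an orthonormal basis of $V$. Suppose that $X(Z)$ is $K$-subgaussian, so that $K\ge1$, and put
$$\kappa=K^2\log(2K).$$

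**Proposition 3.2 (Coupling the imbalance).** *For every $n$, independent probes $Z_1,\dots,Z_n\sim\mu$ can be coupled with $N\sim\mathcal N(0,nI_k)$ so that, for every $v\in\mathbb R^k$,*
$$\mathbb E\Big\langle v,\sum_{b=1}^nX(Z_b)-N\Big\rangle^2\le C\kappa\log^2(2+n/\kappa)\,|v|^2,$$
*where $C$ is universal.*

The proof is in Appendix A.1. The bound holds in all directions under one coupling and is nearly linear in $K^2$. Both properties are needed for Theorem 4.3.

### 3.3 Effect Estimation

**Algorithm 1: FOLD.** The inputs are $\mu$, $V$, a budget $B$, and a number of groups $r$ with $2\le r\le B$.

1. Set $n=\lfloor B/r\rfloor$ and fix the coupling of Proposition 3.2.
2. Draw independent $G_1,\dots,G_r\sim\mathcal N(0,nI_k)$, with average $\bar G$. Set $N_j=\sqrt{r/(r-1)}\,(G_j-\bar G)$.
3. Independently for each $j$, draw a group of $n$ probes from the conditional law of $(Z_1,\dots,Z_n)$ given $N=N_j$.
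4. Add $B-rn$ independent probes from $\mu$.
5. Query all probes and return $\widehat\theta_w=B^{-1}\sum_bw(Z_b)h(Z_b)$.

For $r=2$, we have $N_2=-N_1$, which is a foldover of the imbalance.

## 4 Theory

Write $\widehat\mu(f)=B^{-1}\sum_bf(Z_b)$. In Theorems 4.3 and 4.5 and Corollary 4.6, constants depend only on $(t,\gamma,\Lambda)$.

### 4.1 Cancellation and Unbiasedness

**Theorem 4.1.** *Every FOLD query has distribution $\mu$. Moreover,*
$$\operatorname{Var}\widehat\mu(f)\le\frac r{r-1}\cdot\frac{\operatorname{Var}f}B\qquad\text{for every }f,\tag{4.1}$$
$$\operatorname{Var}\widehat\mu(f)\le\frac{Cr\kappa\log^2(2+B/\kappa)}{B^2}\operatorname{Var}f\qquad\text{for every }f\in V,\tag{4.2}$$
*where $C$ is universal.*

*Proof.* Each $N_j$ has law $\mathcal N(0,nI_k)$, so each group has law $\mu^{\otimes n}$. Also $\sum_jN_j=0$, and distinct $N_j$ have correlation $\rho=-1/(r-1)$.

Let $F$ be a centered, square-integrable function of a group and its Gaussian vector, with value $F_j$ on group $j$. Expand $\mathbb E[F\mid N]=\sum_{p\ge1}H_p$ into Hermite components. Conditional independence gives, for $i\ne j$,
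$$\mathbb E F_iF_j=\sum_{p\ge1}\rho^p\,\mathbb EH_p^2\le\rho^2\,\mathbb EF^2.$$
Consequently,
$$\mathbb E\Big(\sum_jF_j\Big)^2\le\frac{r^2}{r-1}\,\mathbb EF^2.$$
For (4.1), take $F$ to be the centered group sum of $f$. For (4.2), write $f=\langle v,X\rangle$ and take $F=\langle v,\sum_bX(Z_b)-N\rangle$. The Gaussian terms cancel across groups, and Proposition 3.2 bounds $\mathbb EF^2$. In both cases, the leftover probes add $(B-rn)\operatorname{Var}f$ to the variance of the sum, and $B-rn<r$. ∎

Suppression begins when $B$ is a large multiple of $\kappa$. Section 5.2 shows that this scale is sharp.

### 4.2 Nuisance of a Given Order

**Lemma 4.2.** *Let $\mu$ be $\alpha$-concentrated and let $w_1,\dots,w_J$ be contrasts. Let $\Xi$ be the centered version of the vector $(w_j\bar\phi_R)_{j\le J,\,|R|\le t}$. Then $\Xi$ is $C_t\sqrt{J\alpha^2d^{t-1}}$-subgaussian.*

*Proof.* Let $2\le s\le t$, let $c$ be a unit tensor of order $s$, and let $u>0$. Suppose that the event $\langle c,\bar Z^{\otimes s}\rangle\ge u$ has probability $p>0$, and let $\nu$ be $\mu$ conditioned on it.

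Subgaussianity gives $\mathbb E\exp(\langle y,\bar Z\rangle^2/(4\alpha^2|y|^2))\le2$. By Jensen's inequality,
$$\mathbb E_\nu\langle y,\bar Z\rangle^2\le4\alpha^2|y|^2\log(2/p).$$
Since $|\bar Z|^2\le4d$,
$$u^2\le|\mathbb E_\nu\bar Z^{\otimes s}|^2=\mathbb E_{\nu\otimes\nu}\langle\bar Z,\bar Z'\rangle^s\le4\alpha^2(4d)^{s-1}\log(2/p).$$
Applying this to $\pm c$ shows that $\langle c,\bar Z^{\otimes s}\rangle$ has $\psi_2$ norm at most $C_t\alpha d^{(t-1)/2}$. The same bound is immediate for $s=0,1$.

Multiplication by $w_j$ does not increase this norm. Sum over the $J(t+1)$ blocks of coefficients, apply Cauchy–Schwarz, and center. ∎

**Theorem 4.3 (Upper bound).** *Let $t\ge1$, let $\mu$ be $\alpha$-concentrated, and let $w_1,\dots,w_J$ be contrasts. Put $B_*=J\alpha^2d^{t-1}$. For every integer*
$$B\ge CB_*\log(2B_*),$$
*a single FOLD design suppresses order $t$ for all $J$ contrasts.*

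*Proof.* Let $\Sigma=\operatorname{Cov}\Xi$. For $\lambda\in(0,1)$, let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\lambda$. Use FOLD with $X=\Sigma^{-1/2}\Pi\Xi$, viewed in the range of $\Pi$. By Lemma 4.2, we may take $K^2=C_t^2B_*/\lambda$.

The centered version of $w_jg$ is $\langle c,\Xi\rangle$, where the coefficients of $g$ occupy block $j$. Split it into the uncorrelated parts
$$f_1=\langle\Pi c,\Xi\rangle\in V,\qquad f_2=\langle(I-\Pi)c,\Xi\rangle.$$
Then $\operatorname{Var}f_1\le\|g\|^2$ and $\operatorname{Var}f_2\le\lambda|c|^2$. Apply (4.2) to $f_1$, and apply (4.1) to $f_2$ and $w_j(h-g)$. This gives
$$\sqrt{B\,\mathbb E(\widehat\theta_{w_j}-\theta_{w_j})^2}\le\sqrt{\tfrac r{r-1}}\,\|h-g\|+\Big(\sqrt{2\lambda}+C\sqrt{\tfrac{r\kappa}B}\log\big(2+\tfrac B\kappa\big)\Big)\sqrt{\mathcal E(g)}.$$
Choose $r$ and $\tau>0$ with $(1+\tau)r/(r-1)\le\Lambda$. Square the inequality using $(a+b)^2\le(1+\tau)a^2+(1+1/\tau)b^2$. This yields (3.1) when $\lambda$ and $\kappa/B$ are sufficiently small constants. ∎

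If all nonzero eigenvalues of $\Sigma$ are at least $\lambda$, then $f_2=0$. The nuisance contribution to the mean squared error then decays as $B^{-2}\log^2B$.

### 4.3 Minimax Comparison

The hard distribution is uniform on a random feasible set of size about $e^H$. Such a set contains at most about $e^{BH}$ designs of size $B$. The next lemma shows that each is too unlikely to be balanced. Let $k=\binom dt$ and define the unit vector
$$\Phi(z)=k^{-1/2}(\phi_R(z))_{|R|=t}.$$

**Lemma 4.4 (Balance is rare).** *Fix $t\ge1$ and $\eta>0$. There are $c_1,C_1>0$ such that the following holds for all large $d$. For every $B$, every $\beta\in[-1,1]^B$, every $v\in\mathbb R^k$, and independent uniform $x_1,\dots,x_B\in\{-1,+1\}^d$,*
$$\Pr\Big(\Big|v+\sum_s\beta_s\Phi(x_s)\Big|^2<|\beta|^2-\eta B\Big)\le C_1e^{-c_1\min(Bd,\,d^t)}.$$

The proof is in Appendix A.2.

**Theorem 4.5 (Lower bound).** *Let $t\ge1$, $d\ge2$, and $C\le\alpha^2\le d/(C\log d)$. There is an $\alpha$-concentrated distribution with the following property. For every $S\subseteq[d]$ and every budget*
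$$C\le B\le\alpha^2d^{t-1}/C,$$
*no procedure suppresses order $t$ for $\phi_S$. This includes adaptive, randomized, biased, and nonlinear procedures.*

*Proof.* Choose $\delta\in(0,1/7)$ with
$$\gamma(1+\delta)+2\Lambda\delta^2<(1-6\delta)^2.\tag{4.3}$$
Let $H=C_0d/\alpha^2$, where $C_0\ge1$ is a universal constant fixed in Step 2. Draw $M=\lceil e^H\rceil$ independent uniform points $x_s$, and let $\mu$ be their empirical distribution. The hypotheses give
$$C\log d\le H\le(C_0/C)d,\qquad BH\le(C_0/C)\min(Bd,d^t),\qquad B\le d^t/(C^2\log d).\tag{4.4}$$
We take $C$ large, which also makes $d$ large. Each of the first three steps then succeeds with probability at least $0.9$.

*Step 1: small biases.* By a union bound, the points are distinct. By Hoeffding's inequality, $|\mathbb E_\mu\phi_R|\le2\sqrt{d/M}$ for every $R\ne\emptyset$.

Since $M\ge d^C$, the Gram matrix of the order-$t$ characters is arbitrarily close to the identity. Rewriting these characters in the basis $\bar\phi_R$ is arbitrarily close to an isometry. Also, at most one coordinate of $\phi_S\Phi$ is constant. Hence, for all $\xi$ and $S$,
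$$\mathcal E(\langle\xi,\Phi\rangle)\le(1+\delta)\frac{|\xi|^2}k,\qquad|\mathbb E_\mu\phi_S\Phi|\le\frac1{\sqrt k}+2\sqrt{\frac dM}\le\frac\delta{\sqrt B}.\tag{4.5}$$

*Step 2: concentration.* For an index set $T$ of size $j$, we have $\mathbb E\exp(|\sum_Tx_s|^2/(4j))\le2^{d/2}$. Markov's inequality and $\binom Mj\le(eM/j)^j$ give, simultaneously for all nonempty $T$,
$$\Big|\sum_{s\in T}x_s\Big|^2\le4j\big(d+2j\log(eM/j)\big).$$
For a unit vector $v$ and $u>0$, take $T=\{s:\langle v,x_s\rangle\ge u\}$. If $j\ge d$, then $u^2\le12\log(eM/j)$. If $0<j<d$, then $u^2\le d\le(2d/H)\log(M/j)$. In both cases,
$$\Pr_\mu(\langle v,Z\rangle\ge u)=j/M\le e\cdot e^{-u^2H/(12d)}.$$
Thus $\mu$ is $\sqrt{C_0d/H}$-concentrated for a universal $C_0$, and $\sqrt{C_0d/H}=\alpha$.

*Step 3: no balanced weights.* We claim that, for every budget in the stated range, any $B$ distinct support points and any weights $\beta$ satisfy
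$$|\beta|\le\frac2{\delta\sqrt B},\quad\sum_s|\beta_s|\ge1-\delta\quad\Longrightarrow\quad\Big|\sum_s\beta_s\Phi(x_s)\Big|\ge\frac{1-5\delta}{\sqrt B}.\tag{4.6}$$
Round the weights toward zero to multiples of $\delta/B^2$. This changes both the $\ell^1$ norm and the norm on the right by at most $\delta/B$. There are at most $M^B(5B^2/\delta^2)^B\le e^{3BH}$ choices of indices and rounded weights.

Fix one choice and set $\vartheta=4/(\delta^3B)$. Entries exceeding $\vartheta$ in magnitude have total absolute mass at most $|\beta|^2/\vartheta\le\delta$. The remaining entries therefore have absolute mass at least $1-3\delta$, and squared norm at least $(1-3\delta)^2/B$.

Condition on the points with large weights and absorb their contribution into $v$. Apply Lemma 4.4 to the remaining weights divided by $\vartheta$, with $\eta=\delta^7/16$. Except with probability $C_1e^{-c_1\min(Bd,d^t)}$, the squared norm of the weighted sum is at least
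$$\frac{(1-3\delta)^2-\delta}B\ge\frac{(1-4\delta)^2}B.$$
By (4.4), the union bound over all choices and budgets is at most $C_1d^te^{-c_1d/2}$. This proves (4.6).

*Step 4: arbitrary procedures.* Fix a realization satisfying Steps 1–3, and let $w=\phi_S$. Consider the random response
$$h(x)=g(x)+\delta a\,w(x)+\delta\zeta_x,\qquad g=\langle\xi,\Phi\rangle,$$
where $a$, the coordinates of $\xi$, and the $\zeta_x$ are independent standard Gaussians.

We may assume that the procedure queries exactly $B$ distinct points. Condition on its internal randomness and its transcript. Each query is determined by earlier answers, so the posterior is the Gaussian prior conditioned on the values at those points. The posterior variance of $\theta_w$ is
$$\min_\beta\ \Big|\sum_x\beta_x\Phi(x)-\mathbb E_\mu w\Phi\Big|^2+\delta^2\Big(\sum_x\beta_xw(x)-1\Big)^2+\delta^2\sum_x\Big(\beta_x-\frac{w(x)}M\Big)^2.$$
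Here the sums run over the support of $\mu$, and $\beta$ vanishes outside the queried set.

Suppose that this minimum is below $1/B$. The second term gives $\sum_x|\beta_x|\ge1-\delta$, because $B\ge C\ge\delta^{-4}$. The third gives $|\beta|\le2/(\delta\sqrt B)$. By (4.5) and (4.6), the first term is then at least $(1-6\delta)^2/B$.

Every procedure therefore has Bayes risk at least $(1-6\delta)^2/B$. Averaging (3.1) over the prior would bound this risk by $(\gamma(1+\delta)+2\Lambda\delta^2)/B$, contradicting (4.3). ∎

**Corollary 4.6 (Query threshold).** *Fix $S$. Let $B_t(d,\alpha)$ be the least integer such that order $t$ can be suppressed for $\phi_S$ under every $\alpha$-concentrated distribution at every budget $B\ge B_t(d,\alpha)$. For $C\le\alpha^2\le d/(C\log d)$,*
$$c\,\alpha^2d^{t-1}\le B_t(d,\alpha)\le C\alpha^2d^{t-1}\log(2\alpha^2d^{t-1}).$$

*Proof.* Combine Theorem 4.3 for $J=1$ with Theorem 4.5, enlarging $C$ so that the budget range in the latter is nonempty. ∎

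## 5 Examples

The examples are analytic; we report no numerical experiments.

### 5.1 Cardinality, One-Hot, and Tree Constraints

Suppose that $\mu$ is negatively associated. Split $v$ into its positive and negative parts. Cauchy–Schwarz and Hoeffding's lemma give
$$\mathbb Ee^{\langle v,\bar Z\rangle}\le\big(\mathbb Ee^{2\langle v_+,\bar Z\rangle}\,\mathbb Ee^{-2\langle v_-,\bar Z\rangle}\big)^{1/2}\le e^{|v|^2}.$$
Thus $\alpha^2=2$ suffices. This covers uniform coalitions of a fixed size and independent one-hot groups (Joag-Dev and Proschan, 1983), as well as uniform spanning trees (Feder and Mihail, 1992). For any one contrast, $O(1)$ queries suppress all main effects, and $O(d\log d)$ queries suppress all pairwise nuisance.

### 5.2 Sharpness for General Nuisance Spaces

Let $\mu$ be uniform on $m\ge2$ points, and let $V$ contain all centered functions. A unit-norm $f\in V$ is bounded by $\sqrt m$. Put $x=|s|\sqrt m$. Splitting at $x=\frac12\log m$ gives
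$$\log\mathbb Ee^{sf}\le\min\{x,\ x^2e^x/(2m)\}\le2x^2/\log m.$$
Hence $K^2\le4m/\log m$ and $\kappa\le Cm$.

For $B\le m/2$, use the classical hidden-set argument. Let $h$ be a random sign times the indicator of a random set of size $\lfloor m/(2B)\rfloor$, whose density $q$ lies in $[1/(4B),1/(2B)]$. Any procedure sees only zeros with probability at least $1/2$. Its mean squared error for $\mathbb E_\mu h$ is therefore at least $q^2/2\ge\operatorname{Var}(h)/(8B)$. So the scale $K^2\log(2K)$ in Theorem 4.1 cannot be improved, including its logarithm.

## 6 Discussion

### 6.1 What Survives without Symmetry

Reversal cancels every odd order with two queries. Up to approximation, its effect on order one needs only concentration. Its effect on order three needs more.

Apply (4.6) with $t=3$ and equal weights. Until $B$ reaches order $\alpha^2d^2$, any $B\ge C$ distinct feasible rows have third-order moments with mean square at least $(1-5\delta)^2/B$. These moments are the coefficients through which main effects enter pairwise contrasts. The hard distribution itself has tiny Fourier biases, so the obstruction is not visible in its low-order statistics.

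### 6.2 Limitations and Future Work

FOLD is exactly unbiased, but its cancellation holds in mean square and not in every execution. Proposition 3.2 proves that the required coupling exists and gives no polynomial-time sampler. The upper bound also grows with the number of contrasts, so fitting the nuisance can be cheaper when many contrasts are required.

The lower bound is a worst case over concentrated distributions, and structured constraints can permit smaller designs. Efficient sampling and the remaining logarithm in Corollary 4.6 are open.

## 7 Conclusion

Concentration alone allows an equal-weight design to suppress nuisance of order $t$ with about $\alpha^2d^{t-1}$ feasible queries. In the worst case, no procedure can do so with substantially fewer. For bounded $\alpha$, designed queries save a factor of about $d$ over fitting, and any further saving requires additional structure.

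## A Proofs

### A.1 Coupling the Imbalance

Throughout, $G$ and $\zeta$ are standard Gaussian vectors, $\preceq_{\rm cx}$ is convex order, and $\|\cdot\|_F$ is the Frobenius norm. We use four known results.

1. There is a universal $c_0\ge1$ such that every $K$-subgaussian $X$ satisfies $X\preceq_{\rm cx}c_0KG$ (van Handel, 2025, Theorem 1.1).
2. If $Y$ is finitely supported and $2Y\preceq_{\rm cx}G$, there is a coupling with $\mathbb E[G\mid Y]=Y$ in which each conditional law of $G$ has a log-concave density relative to the standard Gaussian (Hua et al., 2026, Proposition 3.3). Such a law is a 1-Lipschitz image of the standard Gaussian (Caffarelli, 2000).
3. The Hessian form of $A\mapsto\operatorname{tr}A\log A$, namely $\mathcal Q(A,E)=\int_0^\infty\operatorname{tr}[(E(A+sI)^{-1})^2]\,ds$, is jointly convex in $A\succ0$ and symmetric $E$ (Lieb, 1973).
4. On the real line, $W_2^2(\nu,\mathcal N(0,u))\le2u\operatorname{KL}(\nu\,\|\,\mathcal N(0,u))$ (Talagrand, 1996).

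Set $\epsilon=(2c_0K)^{-2}\le1/4$, $L=\log(1/\epsilon)\ge1$, and $Y=\sqrt\epsilon\,X(Z)$. Then
$$2Y\preceq_{\rm cx}G,\qquad\operatorname{Cov}Y=\epsilon I.\tag{A.1}$$
Every orthogonal projection of $Y$ satisfies (A.1) in its own dimension.

**Lemma A.1.** *There is a random matrix $D$, jointly distributed with $G$, such that $0\preceq D\preceq I$, $\mathbb ED=\epsilon I$, and, for all $v\ge1$,*
$$Y+\sqrt v\,\zeta\ \overset d=\ G+\big((v-1)I+D\big)^{1/2}\zeta.$$
*On each side, $\zeta$ is independent of the other variables.*

*Proof.* By result 2, write $G=T_Y(W_1)$. Here $W$ is a Brownian motion independent of $Y$, each $T_y$ is 1-Lipschitz, and $\mathbb ET_y(W_1)=y$. Itô's formula for the heat extension of $T_Y$ gives
$$G-Y=\int_0^1\Gamma_s\,dW_s,\qquad\|\Gamma_s\|_{\rm op}\le1.$$
Put $D=\int_0^1(I-\Gamma_s\Gamma_s^\top)\,ds$. Then $\mathbb ED=I-\operatorname{Cov}(G-Y)=\epsilon I$.

Let $W'$ be another independent Brownian motion. By Lévy's characterization,
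$$G-Y+\int_0^1(I-\Gamma_s\Gamma_s^\top)^{1/2}\,dW'_s$$
is standard Gaussian conditionally on $Y$. Given $(Y,W)$, the last integral has law $\mathcal N(0,D)$. This proves the case $v=1$. Adding independent Gaussian noise gives the others. ∎

The next lemma is the matrix form of the Gaussian logarithmic Sobolev inequality, with its usual semigroup proof. Write
$$P_\rho F(x)=\mathbb EF(\rho x+\sqrt{1-\rho^2}\,G),\qquad\operatorname{Ent}F=\mathbb E\operatorname{tr}F(G)\log F(G).$$

**Lemma A.2.** *If $F$ is bounded, positive semidefinite, and $\mathbb EF(G)=I$, then $\operatorname{Ent}(P_\rho F)\le\rho^2\operatorname{Ent}F$ for $0\le\rho\le1$.*

*Proof.* By approximation, assume that $F$ is smooth, has bounded derivatives, and is uniformly positive definite. Let $\mathcal I(F)=\sum_i\mathbb E\mathcal Q(F,\partial_iF)$. Integration by parts gives
$$\frac d{d\rho}\operatorname{Ent}(P_\rho F)=\frac{\mathcal I(P_\rho F)}\rho.$$
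Since $\partial_iP_\rho F=\rho P_\rho\partial_iF$, result 3 gives $\mathcal I(P_\rho F)\le\rho^2\mathcal I(F)$. By the semigroup property, $\mathcal I(P_\rho F)/\rho^2$ is nondecreasing. Thus $\operatorname{Ent}(P_\rho F)$ is convex in $\rho^2$, and it vanishes at zero. ∎

**Lemma A.3.** *Let $\nabla\varphi$ be 1-Lipschitz, $v\ge2$, $U\sim\mathcal N(0,(v+\epsilon)I)$, and $a^2=\mathbb E|\nabla\varphi(U)|^2$. Then*
$$\mathbb E\varphi(Y+\sqrt v\,\zeta)-\mathbb E\varphi(U)\le\frac\epsilon v\big(4kL+2a\sqrt{kL}\big).$$

*Proof.* Put $u=v+\epsilon$, $s=\sqrt{u-1}$, $U=G+s\zeta$, and $A=((v-1)I+D)^{1/2}-sI$. Then
$$2sA+A^2=D-\epsilon I,\qquad\mathbb E\|A\|_F^2\le\frac{\mathbb E\|D-\epsilon I\|_F^2}{s^2}\le\frac{2\epsilon k}v.$$
By Lemma A.1, the difference to be bounded is $\mathbb E[\varphi(U+A\zeta)-\varphi(U)]$. Taylor's inequality and integration by parts in $\zeta$ bound it by
$$s\,\mathbb E\langle A,\nabla^2\varphi(U)\rangle+\tfrac12\mathbb E\|A\|_F^2\le\tfrac12\mathbb E\langle D-\epsilon I,\nabla^2\varphi(U)\rangle+\frac{2\epsilon k}v.\tag{A.2}$$

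Let $\rho^2=2/u$. With independent standard Gaussians $\zeta_1,\zeta_2$, write
$$U=\rho^{-1}(\widetilde G+\zeta_2),\qquad\widetilde G=\rho G+\sqrt{1-\rho^2}\,\zeta_1.$$
Define
$$F=\mathbb E[D/\epsilon\mid\widetilde G],\qquad\Psi=\mathbb E[\nabla^2\varphi(U)\mid\widetilde G]=\rho\,\mathbb E[\nabla\varphi(U)\zeta_2^\top\mid\widetilde G].$$
The first term on the right of (A.2) equals $\frac\epsilon2\mathbb E\langle F-I,\Psi\rangle$.

We have $\|\Psi\|_{\rm op}\le1$, and Bessel's inequality gives $b^2:=\mathbb E\|\Psi\|_F^2\le\rho^2a^2$. The matrix $\mathbb E[D/\epsilon\mid G]$ is at most $I/\epsilon$ and has mean $I$, so its entropy is at most $kL$. Lemma A.2 gives $\operatorname{Ent}F\le e_0:=\rho^2kL$.

Apply Klein's inequality $\operatorname{tr}FE\le\operatorname{tr}(F\log F-F+e^E)$ with $E=\lambda\Psi$ and $0<\lambda\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$, we obtain
$$\lambda\,\mathbb E\langle F-I,\Psi\rangle\le e_0+\lambda^2b^2.$$
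The choice $\lambda=\min(1,\sqrt{e_0}/b)$ gives
$$\mathbb E\langle F-I,\Psi\rangle\le2e_0+2b\sqrt{e_0}\le\frac{4kL+4a\sqrt{kL}}u.$$
Substitute this into (A.2) and use $L\ge1$. ∎

**Lemma A.4.** *Let $Y_j$ be independent copies of $Y$. If $v\ge2$ and $m\epsilon\le v$, then*
$$W_2\Big(\sum_{j\le m}Y_j+\sqrt v\,\zeta,\ \mathcal N(0,(v+m\epsilon)I)\Big)\le17\sqrt{kL}.$$

*Proof.* Let $\nu_j$ be the law of $Y_1+\dots+Y_j+\sqrt{v+(m-j)\epsilon}\,\zeta$. Let $\omega=\max_jW_2(\nu_0,\nu_j)$, attained at $j_*$. An optimal coupling $(x,y)$ of $\nu_0$ and $\nu_{j_*}$ satisfies $y\in\partial\psi(x)$ for a proper closed convex function $\psi$. Define
$$\psi_1(z)=\min_{x'}\{\psi(x')+\tfrac12|z-x'|^2\},\qquad\varphi(z)=\tfrac12\big(\psi_1(2z)-|z|^2\big).$$
Firm nonexpansiveness of the proximal map makes $\nabla\varphi$ 1-Lipschitz. Also $\nabla\psi_1(x+y)=y$, so $\nabla\varphi((x+y)/2)=(y-x)/2$. Along the segment from $x$ to $y$, this yields
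$$\varphi(y)-\varphi(x)\ge|y-x|^2/4,\qquad|\nabla\varphi(x)|\le|y-x|.$$
Thus $\int\varphi\,d(\nu_{j_*}-\nu_0)\ge\omega^2/4$. The $L^2$ norm of $\nabla\varphi$ is at most $\omega$ under $\nu_0$, and hence at most $2\omega$ under every $\nu_j$.

To compare $\nu_j$ with $\nu_{j-1}$, apply Lemma A.3 to $\mathbb E\varphi(\cdot+Y_1+\dots+Y_{j-1})$ with variance $v+(m-j)\epsilon$. Jensen's inequality gives $a\le2\omega$. Summing over $j\le j_*$ gives
$$\omega^2/4\le4kL+4\omega\sqrt{kL},$$
so $\omega\le17\sqrt{kL}$. ∎

**Proof of Proposition 3.2.** Fix $Q\succeq0$ with trace one. Let $W_Q$ be the quadratic transport pseudometric for the seminorm $|Q^{1/2}x|$. Choose coordinates in which $Q$ is diagonal, with entries $q_1\ge\dots\ge q_k$.

*One stage.* Let $v\ge2$ and $m\epsilon\le v$. Put $T=\sum_{j\le m}Y_j+\sqrt{2v}\,\zeta$ and $u=2v+m\epsilon\le3v$. Apply Lemma A.4 to the first $j$ coordinates, then add independent Gaussian noise of variance $v$ to both laws. Convexity of relative entropy gives
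$$\operatorname{KL}\big(T_{\le j}\,\|\,\mathcal N(0,uI_j)\big)\le\frac{289jL}{2v}.$$
Successively transport the conditional law of $T_i$ given $T_{<i}$ monotonically to $\mathcal N(0,u)$. This produces $T'\sim\mathcal N(0,uI)$. Result 4 and the chain rule show, simultaneously for all $j$, that
$$\sum_{i\le j}\mathbb E(T_i-T'_i)^2\le867jL.$$
Summation by parts against the $q_i$ gives $W_Q(T,T')\le30\sqrt L$.

*Iteration.* Add Gaussian noise of variance $4L$ to $\sum_{j\le n}Y_j$, at a cost of $2\sqrt L$ in $W_Q$. When the current noise variance is $\sigma^2$, use one stage to replace $\lfloor\sigma^2/(2\epsilon)\rfloor$ summands by Gaussians, or all remaining summands if fewer remain. Untouched independent summands do not increase $W_Q$.

Every stage except the last multiplies the noise variance by at least $4/3$. Hence there are $O(\log(2+n\epsilon/L))$ stages. Removing the initial noise costs another $2\sqrt L$. Therefore
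$$W_Q\Big(\sum_{j\le n}Y_j,\ \mathcal N(0,n\epsilon I)\Big)\le C\sqrt L\,\log(2+n\epsilon/L).$$

*A single coupling.* As the coupling of these two laws varies, the second-moment matrix of their difference ranges over a compact convex set. Compactness holds because the marginals are fixed and square-integrable. The minimax theorem over this set and $\{Q\succeq0:\operatorname{tr}Q=1\}$ gives one coupling that satisfies the bound for every $Q$.

Divide by $\sqrt\epsilon$ and use $L/\epsilon\asymp\kappa$. Finally, draw $(Z_1,\dots,Z_n)$ from $\mu^{\otimes n}$ conditioned on the value of $\sum_bX(Z_b)$. ∎

### A.2 Bounding the Probability of Balance

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a uniform sign vector $\sigma$,
$$\Pr(|\sigma^\top A\sigma-\operatorname{tr}A|>u)\le2\exp\big(-c\min\{u^2/\|A\|_F^2,\ u/\|A\|_{\rm op}\}\big).$$

**Proof of Lemma 4.4.** It suffices to treat $\eta<1/11$ and prove the bound with $11\eta$ in place of $\eta$. Constants below depend on $t$ and $\eta$.

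First replace $\Phi$ by $y^1\otimes\dots\otimes y^t$, where the $y^i$ are independent and uniform on $\{\pm n^{-1/2}\}^n$. Write $\Psi=y^1\otimes\dots\otimes y^{t-1}$, with $\Psi=1$ when $t=1$.

*Step 1: one tensor.* Suppose that $0\preceq A\preceq I$ and $\operatorname{tr}A\le\eta n^{t-1}$. Then $\mathbb E\Psi^\top A\Psi\le\eta$. Reveal $y^1,\dots,y^{t-1}$ in order. Each new conditional expectation is a quadratic form in the new vector, with matrix between $0$ and $I$. Hanson–Wright with deviation $\eta/t$ at each step gives
$$\Pr(\Psi^\top A\Psi>2\eta)\le2te^{-cn}.\tag{A.3}$$

*Step 2: few large eigenvalues.* For independent copies $\Psi_s$, put
$$\ell=\eta^{-1}\max(1,B/n^{t-1}),\qquad\mathsf S_j=\sum_{s\le j}\Psi_s\Psi_s^\top,\qquad A_j=\mathsf S_{j-1}(\ell I+\mathsf S_{j-1})^{-1}.$$
Since $\operatorname{tr}A_j\le B/\ell\le\eta n^{t-1}$, (A.3) applies conditionally on the past. The probability that $\Psi_j^\top A_j\Psi_j>2\eta$ for more than $\eta B$ indices is therefore at most
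$$2^B(2te^{-cn})^{\eta B}\le e^{-c'Bn}$$
for large $n$. Outside this event, the determinant lemma and $\ell\log(1+x/\ell)\ge x-x^2/(2\ell)$ give
$$\ell\log\det(I+\mathsf S_B/\ell)=\sum_j\ell\log\Big(1+\frac{1-\Psi_j^\top A_j\Psi_j}\ell\Big)\ge(1-4\eta)B.$$
Now $\operatorname{tr}\mathsf S_B=B$. The function $x-\ell\log(1+x/\ell)$ is nonnegative, and it is at least $x/2$ for $x\ge3\ell$. Hence the eigenvalues of $\mathsf S_B$ above $3\ell$ sum to at most $8\eta B$. Let $\Pi$ project onto the other eigenspaces.

*Step 3: the last factor.* Condition on all $\Psi_s$. Then
$$(\Pi\otimes I)\Big(v+\sum_s\beta_s\Psi_s\otimes y_s^t\Big)=v'+\mathsf T\sigma,$$
where $\sigma$ is uniform on $\{-1,+1\}^{Bn}$. Because $|\beta_s|\le1$,
$$\|\mathsf T\|_{\rm op}^2\le3\ell/n,\qquad|\beta|^2-8\eta B\le\|\mathsf T\|_F^2\le B.$$
Hanson–Wright and Hoeffding's inequality give, respectively,
$$\Pr\big(|\mathsf T\sigma|^2<\|\mathsf T\|_F^2-\eta B\big)\le2e^{-cBn/\ell},$$
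$$\Pr\big(|v'|^2+2\langle v',\mathsf T\sigma\rangle<-\eta B\big)\le e^{-\eta Bn/(6\ell)}.$$
Since $Bn/\ell=\eta\min(Bn,n^t)$, the squared norm is at least $|\beta|^2-10\eta B$, except with probability $4e^{-c\min(Bn,n^t)}$.

*Step 4: return to monomials.* Choose $p$ disjoint blocks of $n=\lfloor d/p\rfloor$ coordinates. For each choice of $t$ blocks, the coordinates of $\Phi$ with one index in each chosen block form $\sqrt{n^t/k}$ times the tensor above. Different choices use disjoint coordinates of $\Phi$.

Take $p$ to be a sufficiently large constant. For all large $d$,
$$1-\eta\le\binom pt\frac{n^t}k\le1.$$
Apply Step 3 to every choice of blocks, take a union bound, and sum the squared norms. The total is at least $|\beta|^2-11\eta B$, except with probability $C_1e^{-c_1\min(Bd,d^t)}$. ∎
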